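\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\RR}{\mathbb R}

\begin{document}

\title{Cross Validating the Number of Change Points:\\ A Phase Transition in the Number of Folds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In neuroscience, changes of functional connectivity are sought in a sequence of $n$ covariance matrices, and their number can be chosen by $K$-fold cross validation. We show that $K$ decides whether this choice is consistent. Consider a matrix-log mean model of fixed dimension, with a fixed number of well separated jumps of fixed size and independent, heterogeneous, subgaussian noise with bounded densities. Fit it by least squares, with $K=(\log n)^{o(1)}$ interleaved folds and segments of length at least $K$. Then cross validation is consistent if and only if $K=o(\log\log n)$. If $K/\log\log n\to\infty$, it reports exactly one change too many with probability tending to one. In between, the error probability has an explicit limit that depends on neither the signal nor the noise law. The source of this transition is a general limit theorem for cross validation after a search among nearly orthogonal directions. We also give a cross-validated local scan with bandwidth $h$ and $K=o\{\log(n/h)\}$ folds. For independent Gaussian noise with unknown covariances whose eigenvalues are of one order, it recovers any number of changes in any dimension. The signal it needs is of minimax order when $h$ is a small fixed fraction of the spacing and a large multiple of $K$.
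\end{abstract}

\noindent{\bf Keywords}: change point, cross validation, phase transition, sure coverage property.

\section{Introduction}

Dynamic functional connectivity is commonly summarized by a sequence of symmetric positive definite (SPD) matrices, and a basic question is how many times this sequence changes. \citet{LKS} proposed a matrix-log mean model with heterogeneous noise for such data and proved that a local scan recovers all change points. The threshold in their theorem depends on the unknown smallest jump. In practice they therefore select the number of changes by $K$-fold cross validation, for which they give no theory. Cross validation is attractive here because it asks for no noise level, and in their model the noise level varies with the mean.

However, little is known about when cross validation selects the right number. The consistency theorems that we know of concern two folds, whereas five or ten are customary. More folds leave more data for training, and one might expect that their only cost is computation.

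We show that this expectation is wrong, even when the change points are searched for afresh in every fold. Our main result, Theorem~\ref{thm:ls}, concerns least squares segmentation of a signal with fixed dimension and fixed jumps, using $K=(\log n)^{o(1)}$ folds. It gives the limit law of the selected number of changes. As $K/\log\log n$ goes from zero to infinity, this law moves from the true number to the true number plus one.

The mechanism is not special to least squares. Theorem~\ref{thm:search} shows that, after a Gaussian search among $N$ nearly orthogonal groups of directions, the same transition occurs at $K\asymp\log N$, with the same limit law. A local scan with bandwidth $h$ has $N\asymp n/h$ and so tolerates many more folds. Theorem~\ref{thm:scan} uses this to obtain, for Gaussian noise, the sure coverage property of \citet{LKS} without a threshold and with no restriction on the number of changes. With shrinkage, the dimension enters its signal condition through a square root.

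\subsection{Related Literature}

For a fixed list of linear models, cross validation with a fixed number of folds overfits with positive limiting probability \citep{Shao,Zhang}. In least squares density estimation, more folds improve its performance \citep{AL}. \citet{AC} proposed cross validation for segmenting heteroscedastic data. \citet{ZWL} proved that an order-preserving two-fold version estimates the number of change points consistently, because the best spurious split has a diverging training gain. The consistency parts of our theorems rest on their idea. \citet{PS} showed that very large jumps can defeat the squared error criterion, and proved consistency of a modified two-fold criterion. In these theorems the number of changes may grow only very slowly. \citet{CJWZ} use cross validation to control the probability of overestimation. We know of no earlier result that locates a critical number of folds or gives the limiting error probability.

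Several other ideas that we use have earlier sources. The sensitivity of a Gaussian maximizer to small perturbations is the chaos phenomenon of \citet{Chatterjee}, and our limit variable is akin to the search degrees of freedom of \citet{Tibshirani}. The Poisson invariance in Lemma~\ref{lem:R} is classical; see \citet{RA}. Ranking local contrasts follows \citet{NZ}. Our shrinkage is of James--Stein type, with a cross product in the spirit of \citet{CQ}. The minimax detection rate for known isotropic noise is given by \citet{PCV}.

\section{Geometric Interpretation}\label{sec:geom}

A spurious change point is a direction in the space of noise vectors, chosen to align with the training noise. We first describe this in the abstract.

Let $g_1,\ldots,g_K$ be independent standard Gaussian vectors in $\RR^p$, one for each fold. For a compact set $\cC$, write $M_\cC(z)=\max_{a\in\cC}\ip az$ and $w(\cC)=EM_\cC(g_1)$. Let $\cA=-\cA$ be a compact subset of the unit ball, and put $M=M_\cA$. Fold $v$ is trained on $Z_v=(K-1)^{-1/2}\sum_{v'\ne v}g_{v'}$ and selects $a_v\in\cA$ with
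\[
M_v:=\ip{a_v}{Z_v}\ge M(Z_v)-1/K .
\]
The selection may use further randomness, provided that $(a_v,Z_v)$ is independent of $g_v$. Define
\begin{equation}\label{eq:G}
\cG=\frac1K\sum_{v=1}^K M_v\big\{2\sqrt{K-1}\,\ip{a_v}{g_v}-M_v\big\}.
\end{equation}
For unit vectors $a_v$, the total validation error falls by $K\cG/(K-1)$ when each $g_v$ is predicted by $M_va_v/\sqrt{K-1}$ instead of by zero. Thus cross validation accepts the spurious direction when $\cG>0$. Shorter vectors in $\cA$ will accommodate heterogeneous noise.

Heuristically, the highest of $N$ unrelated peaks have height about $u=(2\log N)^{1/2}$ and are about $1/u$ apart. Removing a fold moves each peak by about $K^{-1/2}$. If $K\ll u^2$, different folds select different peaks, and the held-out data expose them. If $K\gg u^2$, nearly all folds select the same peak, and it is validated by the very data that produced it.

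To describe the critical case, let $x_1>x_2>\cdots$ be a Poisson process on $\RR$ with intensity $e^{-x}$, and let $\eta_1,\eta_2,\ldots$ be independent standard normal marks. For $0<c<\infty$, let $j^*$ maximize $x_j+\eta_j/\sqrt c$, and set
\begin{equation}\label{eq:R}
R_c=\sqrt c\;E(\eta_{j^*}\mid x_1,x_2,\ldots),\qquad \pi(c)=\Pr(R_c<1/2).
\end{equation}
We also set $R_0=1$ and $R_\infty=0$, so that $\pi(0)=0$ and $\pi(\infty)=1$.

\section{Methodology}

\subsection{The Heterogeneous Matrix-log Mean Model}

\citet{LKS} model independent $m\times m$ SPD matrices by $\log Y_i=\log\mu_i+\log'_{\mu_i}\varepsilon_i$, where $\log'_\mu$ is the differential of the matrix logarithm at $\mu$. In an orthonormal basis of the symmetric matrices this reads
\[
y_i=f_i+\xi_i\in\RR^d,\qquad i=1,\ldots,n,
\]
with $d=m(m+1)/2$ and independent centered errors $\xi_i$ whose law may vary with $f_i$. Our results use only this form, so $d$ can be any positive integer.

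The change points $\tau_1<\cdots<\tau_J$ are the indices with $f_\tau\ne f_{\tau+1}$. Put $\tau_0=0$, $\tau_{J+1}=n$, $\Delta_j=f_{\tau_j+1}-f_{\tau_j}$, $\delta=\min_j\|\Delta_j\|$ and $L=\min_{0\le j\le J}(\tau_{j+1}-\tau_j)$. We allow $J=0$, with $\delta=\infty$. For $K\ge2$, fold $v$ holds out the indices $i\equiv v\pmod K$ and trains on the others. A \emph{row} is a set $\{(t-1)K+1,\ldots,tK\}$, which has one index in each fold.

\subsection{Cross-validated Least Squares}

Consider the partitions of $\{1,\ldots,n\}$ into at most $k+1$ intervals, each of length at least $K$. This length ensures that every segment can be validated in every fold. Let $\hat f_{k,v}$ minimize the training sum of squares of fold $v$ over all step functions on such partitions. Ties are broken by a fixed rule under which a held-out index between two segments joins the left one whenever the length constraint allows. Define
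\[
CV(k)=\sum_{v=1}^K\sum_{i\equiv v}\|y_i-\hat f_{k,v}(i)\|^2 ,
\]
and let $\hat J_{\rm LS}$ be the smallest minimizer over $0\le k\le k_{\max}$. Any $k_{\max}$ between $J+1$ and $n$ may be used.

\subsection{A Cross-validated Local Scan Procedure}

Take a bandwidth $h=HK$ with $H$ even. For centers $x=h,3h/2,2h,\ldots$ up to $n-h$, consider the window $(x-h,x+h]$. Let $G_v(x)$ be the training mean of fold $v$ on its right half minus that on its left half. Let $G'_v(x)$ and $G''_v(x)$ be the same contrast computed from the odd and from the even rows, and let $\tilde G_v(x)$ be the contrast of the held-out data. We study two scores,
\[
e_v(x)=\|G_v(x)\|^2\quad\text{(plain)},\qquad
e_v(x)=\max\{\ip{G'_v(x)}{G''_v(x)},0\}\quad\text{(shrunken)} .
\]
In both cases the fitted jump is $\hat\Delta_v(x)=e_v(x)G_v(x)/\|G_v(x)\|^2$.

In each fold, select the window with the largest score, delete all windows that meet it, and repeat. This gives centers $x_{v,1},x_{v,2},\ldots$. Put
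\[
CV_{\rm scan}(k)=\sum_{v=1}^K\sum_{r\le k}\Big\{\|\hat\Delta_v(x_{v,r})\|^2-2\ip{\hat\Delta_v(x_{v,r})}{\tilde G_v(x_{v,r})}\Big\},
\]
where terms beyond the end of a list are zero. Each term is $2/H$ times the change in validation error when the fitted jump is added to a constant fit on its window. Let $\hat J_{\rm scan}$ be the smallest minimizer over $k\ge0$. The estimates $\hat\tau_j$ are the first $\hat J_{\rm scan}$ centers of fold $1$, in increasing order.

\section{Asymptotic Theory}

We begin with the search of Section~\ref{sec:geom}. There $p$, $K$ and $\cA$ may all depend on $N$.

\begin{assumption}\label{ass:search}
The set $\cA$ is a union of compact symmetric sets $\cC_0,\ldots,\cC_N$. Each of the cells $\cC_1,\ldots,\cC_N$ contains a unit vector, and cells whose indices differ by at least two are orthogonal. With $u=(2\log N)^{1/2}\to\infty$, we have $\max_{i\ge1}w(\cC_i)=o(u)$ and $\limsup w(\cC_0)/u<1$.
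\end{assumption}

The cells need not resemble each other, and nothing further is assumed about their shape. The set $\cC_0$ collects directions that are too weak to win.

\begin{theorem}\label{thm:search}
Suppose that Assumption~\ref{ass:search} holds and $K/u^2\to c\in[0,\infty]$. Then $\cG/u^2$ converges in law to $1-2R_c$, and $\Pr(\cG>0)\to\pi(c)$. Moreover, $0<\pi(c)<1$ for $0<c<\infty$.
\end{theorem}

\begin{remark}
\citet{LKS} locate the candidates once, from all the data, and refit only the means in each fold. To see the effect of such a choice here, let $\cA$ be a union of unit spheres of $d$-dimensional subspaces, and select the subspace once from $Z=K^{-1/2}\sum_vg_v$. The analysis of variance identity shows that the validation error then falls by $M(Z)^2-(2K-1)(K-1)^{-2}\chi^2_{d(K-1)}$. Under Assumption~\ref{ass:search} with $d=o(u^2)$, this is $u^2\{1+o_P(1)\}$ for every $K$. Theorem~\ref{thm:search} says that repeating the search in every fold gives the same outcome once $K\gg\log N$.
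\end{remark}

For least squares we need the following assumption.

\begin{assumption}\label{ass:ls}
The dimension $d$, the number $J$ and the $J+1$ levels of $f$ are fixed, and $\liminf L/n>0$. On segment $j$ the errors have a fixed centered subgaussian law with a bounded density on $\RR^d$ and covariance $\Gamma_j$.
\end{assumption}

The laws on different segments can be unrelated. We now state the main theorem.

\begin{theorem}\label{thm:ls}
Suppose that Assumption~\ref{ass:ls} holds and $\log K=o(\log\log n)$. If $K/(2\log\log n)\to c\in[0,\infty]$, then
\[
\Pr(\hat J_{\rm LS}=J)\to1-\pi(c),\qquad \Pr(\hat J_{\rm LS}=J+1)\to\pi(c).
\]
In particular, in this range of $K$, cross validation is consistent if and only if $K=o(\log\log n)$.
\end{theorem}

The limit does not involve $d$, $J$, the jumps or the noise laws. The scale $2\log\log n$ is that of the largest squared standardized partial sum \citep{DE}.

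For the scan, all parameters may vary with $n$. Write $\ell=\log(n/h)$.

\begin{assumption}\label{ass:scan}
The errors are Gaussian, all eigenvalues of every $\mathrm{cov}(\xi_i)$ lie in $[\sigma^2/\kappa,\sigma^2]$ for some $\sigma>0$ and $\kappa\ge1$, and $L\ge8h$.
\end{assumption}

The covariances may differ at every time point, and the procedure uses neither $\sigma$ nor $\kappa$.

\begin{theorem}\label{thm:scan}
Suppose that Assumption~\ref{ass:scan} holds. Let $\nu=d+\ell$ for the plain score and $\nu=(d\ell)^{1/2}+\ell$ for the shrunken score.

(i) There is a constant $C_\kappa$ such that, if $h\ge C_\kappa K$ and $h\delta^2\ge C_\kappa\sigma^2\nu$, then
\[
\Pr\big(\hat J_{\rm scan}=J,\ |\hat\tau_j-\tau_j|<h\text{ for all }j\big)\ge1-C_\kappa K/\ell .
\]

(ii) Suppose that $J=0$, the covariance is constant in time, $\ell\to\infty$, $d=o(\ell)$ and $K/(2\ell)\to c\in(0,\infty]$. Then the plain score has $\liminf\Pr(\hat J_{\rm scan}>0)\ge\pi(c)>0$.
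\end{theorem}

\begin{remark}
For $h\asymp L$ and $\ell\to\infty$, the condition for the shrunken score is of minimax order, by a standard argument. Take noise $N(0,\sigma^2I)$. Compare $f=0$ with a signal equal to $\delta d^{-1/2}$ times a random sign vector on one of $\lfloor n/L\rfloor-2$ interior blocks of length $L$, chosen at random. With $t=L\delta^2/\sigma^2$, the chi-squared divergence is at most $\cosh^d(t/d)/(\lfloor n/L\rfloor-2)$. Since $\cosh^d(t/d)\le\exp[\min\{t,t^2/(2d)\}]$, it tends to zero when $t$ is a small multiple of $(d\ell)^{1/2}+\ell$. No procedure is then consistent, even if it knows the noise law.
\end{remark}

\section{Discussion}

We have shown that cross validation rejects a spurious change point only when the folds are large enough to disturb the search that produced it. For least squares the critical number of folds grows extremely slowly: $2\log\log n<6$ for all $n\le10^8$. This suggests caution with five or ten folds when the goal is to count changes. We prove no rate of convergence in Theorem~\ref{thm:ls} and report no numerical study, so $\pi(c)$ should not be read as a finite-sample error rate.

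Theorem~\ref{thm:ls} does not cover leave-one-out validation or a growing number of changes, and Theorem~\ref{thm:scan} still needs a bandwidth. All results assume independent observations, which excludes covariance matrices computed from overlapping windows.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\bigskip\noindent{\bf\LARGE Appendix}

\section{Preliminary}

The positive constants $C$ and $c_0$ may change from line to line. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. We use three known facts, in which $Z$ is a standard Gaussian vector.

\begin{itemize}
\item[(F1)] For $\cC$ in the unit ball, $t\mapsto\Phi^{-1}[\Pr\{M_\cC(Z)\le t\}]$ is concave \citep{Ehrhard} and has slope at least one wherever it is finite \citep{Borell}.
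\item[(F2)] For $\cC$ in the ball of radius $r$, the variable $M_\cC(Z)-w(\cC)$ is subgaussian with parameter $r$. Hence a union of $q$ such sets has width at most the largest of their widths plus $r(2\log q)^{1/2}$.
\item[(F3)] Up to $n$ independent copies of a fixed centered subgaussian vector can be coupled with independent Gaussian vectors of the same mean and covariance so that, with probability at least $1-n^{-2}$, all partial sums differ by at most $C\log n$ \citep{Zaitsev}.
\end{itemize}

\begin{lemma}\label{lem:blocks}
Under Assumption~\ref{ass:search}, there are $b\sim u$ and a decomposition of $\cA$ into compact parts $\cB_0,\cB_1,\ldots$, of which the blocks $\cB_1,\cB_2,\ldots$ are mutually orthogonal, such that $X_j(z)=u\{M_{\cB_j}(z)-b\}$ has the following properties.

(a) $X_0(Z)\to-\infty$ in probability. For each fixed $q$, the $q$ largest of the $X_j(Z)$, $j\ge1$, converge in law to $(x_1,\ldots,x_q)$.

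(b) $M(Z)/u\to1$ in $L^r$ for every finite $r$.

(c) If a random $a\in\cA$ has $\ip aZ/u\to1$ in probability, then $\|a\|\to1$ in probability.
\end{lemma}

\begin{proof}
Let $\cC$ be a symmetric subset of the unit ball that contains a unit vector and has width $w=o(u)$. Let $F$ be the function in (F1). The unit vector gives $F(t)\le t$, and Markov's inequality gives $F(2w)\ge0$. By (F1), for $t>2w$,
\[
t-2w\le F(t)\le t,\qquad 1\le F'(t)\le t/(t-2w),
\]
where $F'$ is either one-sided derivative. Thus $\Pr\{M_\cC(Z)>su\}=N^{-s^2+o(1)}$ for fixed $s>0$. Mills' ratio also gives, for $t\sim u$ and bounded $x$,
\begin{equation}\label{eq:ratio}
\Pr\{M_\cC(Z)>t+x/u\}=\{e^{-x}+o(1)\}\Pr\{M_\cC(Z)>t\}.
\end{equation}
Both statements are uniform over sets with a common bound $o(u)$ on the width.

Choose $b_0$ so that the numbers $p_i=\Pr\{M_{\cC_i}(Z)>b_0\}$, $1\le i\le N$, sum to one. Then $b_0\sim u$ and $\max p_i=N^{-1+o(1)}$. Some residue class modulo $\lceil u\rceil$ has total mass at most $1/u$. Let $\cB_0$ be the union of its cells and $\cC_0$, and let the blocks be the runs of remaining cells. The blocks are orthogonal and, by (F2), have width $o(u)$.

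Within a block, the cells of either parity have independent maxima. Hence the probability that a block exceeds $b_0$ lies between $1/2-o(1)$ times and once the sum of its $p_i$. The sum $s_N$ of these probabilities therefore lies in $[1/3,1]$ eventually. Put $b=b_0+u^{-1}\log s_N$. By \eqref{eq:ratio}, $\sum_{j\ge1}\Pr\{X_j(Z)>x\}\to e^{-x}$, with uniformly small terms. Independence gives the Poisson limit in (a). By \eqref{eq:ratio} and (F2), $\Pr\{X_0(Z)>x\}\to0$ for every $x$.

Part (b) follows from (a) and (F2). For (c), the set $\cC_0$ is excluded by (F2). Also by (F2), the vectors of norm at most $1-\epsilon$ in the cells form a set of width at most $\{1-\epsilon+o(1)\}u$.
\end{proof}

\begin{lemma}\label{lem:R}
Let $0<c<\infty$ and $\theta=c^{-1/2}$. The points $x_j+\theta\eta_j-\theta^2/2$ form a Poisson process with intensity $e^{-x}$, and $ER_c=1$. Moreover, $\Pr(R_c=1/2)=0$ and $0<\pi(c)<1$.
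\end{lemma}

\begin{proof}
The map $(x,\eta)\mapsto(x+\theta\eta-\theta^2/2,\eta)$ sends the intensity $e^{-x}\varphi(\eta)$ to $e^{-x}\varphi(\eta-\theta)$. This proves the first claim and shows that $\eta_{j^*}\sim N(\theta,1)$. Hence $ER_c=1$ and $\pi(c)<1$.

Given $x_2,x_3,\ldots$, the gap $x_1-x_2$ is standard exponential. Let $Y=\max_{j\ge2}(x_j+\theta\eta_j)$ be attained at $j'$. Since $x_j\sim-\log j$, the variable $\eta_{j'}$ is conditionally integrable. Taking expectations over the marks only,
\[
\theta R_c=E\big\{(\eta_{j'}-\eta_1)1(x_1+\theta\eta_1<Y)\big\}
=E\Big\{\eta_{j'}\Phi\Big(\frac{Y-x_1}\theta\Big)+\varphi\Big(\frac{Y-x_1}\theta\Big)\Big\}.
\]
The first expression is positive for $x_1>x_2$. The second is real analytic in $x_1$ and tends to zero as $x_1\to\infty$. So $R_c$ is a nonconstant analytic function of $x_1$ that is eventually below $1/2$. This gives $\Pr(R_c=1/2)=0$ and $\pi(c)>0$.
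\end{proof}

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
By Lemma~\ref{lem:R} it suffices to prove the convergence in law. Put $Z=K^{-1/2}\sum_vg_v$, $\rho=(1-1/K)^{1/2}$ and $\theta_N=u/\sqrt K$. Define $\zeta_v$ by $Z_v=\rho Z+\zeta_v/\sqrt K$. The $\zeta_v$ are standard Gaussian and jointly independent of $Z$. They sum to zero and have pairwise correlation $-1/(K-1)$. Direct calculation gives
\begin{equation}\label{eq:id}
Z=\rho Z_v+g_v/\sqrt K,\qquad
\sqrt{K-1}\,g_v=Z_v-\sqrt K\zeta_v=K\rho Z-(K-1)Z_v .
\end{equation}
Given $(a_v,Z_v)$, the variable $\ip{a_v}{g_v}$ is centered normal with variance at most one. By Lemma~\ref{lem:blocks}(b), $M_v/u\to1$ in every $L^r$. All estimates below are uniform in $v$.

\medskip\noindent\emph{Case $c=0$.}
The terms of \eqref{eq:G} that involve $\ip{a_v}{g_v}$ contribute $O(u\sqrt K)=o(u^2)$ in $L^1$. Hence $\cG/u^2\to-1$.

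\medskip\noindent\emph{Case $0<c<\infty$.}
Here $\theta_N\to\theta=c^{-1/2}$. Let $a^*$ maximize $\ip aZ$ over $\cA$, and put $W_v=\theta_N^{-1}\ip{a_v-a^*}{\zeta_v}$. By \eqref{eq:id}, the summand of \eqref{eq:G} equals $M_v\{M_v-2\sqrt K\ip{a_v}{\zeta_v}\}$, and $\sqrt K\ip{a_v}{\zeta_v}$ has mean $EM_v$ and $L^2$ norm $O(u)$. Since $\sum_v\zeta_v=0$,
\begin{equation}\label{eq:W}
\cG/u^2=1-\frac2K\sum_vW_v+o_P(1),\qquad EW_v\to1 .
\end{equation}
Every $a\in\cA$ has $\ip{a_v-a}{Z_v}\ge-1/K$. Therefore
\begin{equation}\label{eq:mono}
\theta_N^{-1}\ip{a_v-a}{\zeta_v}\ge-1/u\qquad\text{whenever }a\in\cA\text{ and }\ip aZ\ge\ip{a_v}Z .
\end{equation}
In particular $W_v\ge-1/u$. We shall find a lower bound for $W_v$ that already accounts for its whole mean.

Fix $q\ge2$. Relabel the blocks in decreasing order of $X_j(Z)$, and let $a^{(j)}$ maximize $\ip aZ$ over $\cB_j$. Put $X=(X_j(Z))_{j\le q}$ and $\eta_v=(\ip{a^{(j)}}{\zeta_v})_{j\le q}$. The $a^{(j)}$ are orthogonal functions of $Z$, and their norms tend to one by Lemma~\ref{lem:blocks}(c). Thus, for $v\ne v'$, the triple $(X,\eta_v,\eta_{v'})$ converges in law to $(x_1,\ldots,x_q)$ together with two independent standard Gaussian vectors. As $ub(1-\rho)\to\theta^2/2$,
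\[
X_j(Z_v)\ge\tilde X_j:=u\{\ip{a^{(j)}}{Z_v}-b\}=X_j(Z)+\theta\eta_{v,j}-\theta^2/2+o_P(1),\qquad j\le q .
\]
Let $j_v$ maximize $X_j(Z)+\theta\eta_{v,j}$ over $j\le q$. In the next paragraph, limits are taken as $N\to\infty$ and then $q\to\infty$.

The second largest of all the $X_j(Z_v)$, $j\ge1$, is at least the second largest $\tilde X_j$. By Lemmas~\ref{lem:blocks} and~\ref{lem:R}, these two variables have the same limit law. Their difference therefore tends to zero in probability, as one sees by taking expectations of their arctangents. The gap between the two largest $\tilde X_j$ has a strictly positive limit in law, and $u/K\to0$. Hence, with probability tending to one, $X_{j_v}(Z_v)$ exceeds the value for every other part by more than $u/K$. This forces $a_v\in\cB_{j_v}$. Also $a^*=a^{(1)}$ with probability tending to one. Applying \eqref{eq:mono} with $a=a^{(j_v)}$ then gives
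\[
W_v\ge\theta_N^{-1}(\eta_{v,j_v}-\eta_{v,1})-1/u .
\]

For $A>0$, put $\Psi(X,\eta_v)=\min\{A,\theta^{-1}(\eta_{v,j_v}-\eta_{v,1})\}\in[0,A]$. The last bound and $W_v\ge-1/u$ show that $E(\Psi-W_v)_+\to0$ in the iterated limit. If we finally let $A\to\infty$, then $E\Psi\to ER_c=1$. By \eqref{eq:W},
\[
E|W_v-\Psi|=EW_v-E\Psi+2E(\Psi-W_v)_+\to0 .
\]
For fixed $q$ and $A$, the function $\Psi$ is bounded and almost everywhere continuous. Let $\bar\Psi(x)$ be its mean over a standard Gaussian second argument. The joint convergence of $(X,\eta_v,\eta_{v'})$ and $K\to\infty$ give
\[
E\Big\{K^{-1}\sum_v\Psi(X,\eta_v)-\bar\Psi(X)\Big\}^2\to0 .
\]
Finally, $\bar\Psi(x_1,\ldots,x_q)\to R_c$ almost surely as $q\to\infty$ and then $A\to\infty$. Hence $K^{-1}\sum_vW_v$ converges in law to $R_c$, as required.

\medskip\noindent\emph{Case $c=\infty$.}
By \eqref{eq:id}, the summand of \eqref{eq:G} equals
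\[
K\{2\rho M_v\ip{a_v}Z-M_v^2\}-(K-1)M_v^2\le(K-1)\{M(Z)^2-M_v^2\}.
\]
The average of the $Z_v$ is $\rho Z$, so by convexity the average of the $M_v$ is at least $\rho M(Z)-1/K$. The average of the $M_v^2$ is then at least $\rho^2M(Z)^2-2M(Z)/K$, and
\begin{equation}\label{eq:upper}
\cG\le M(Z)^2+2M(Z).
\end{equation}
We show that this bound is attained in a weighted mean.

Let $S(z)$ be the sum of the two largest $M_{\cB_j}(z)$, $j\ge0$, and let $\gamma(z)=u\{2M(z)-S(z)\}$ be their rescaled gap. By Lemma~\ref{lem:blocks}, $\gamma(Z)$ converges in law to a standard exponential variable $\mathsf E$. Let $a_v'$ maximize $\ip a{Z_v}$ over all parts other than a chosen one containing $a_v$. Then $\ip{a_v+a'_v}{Z_v}\ge S(Z_v)-1/K$. Both vectors lie in blocks with probability tending to one, so $\ip{a_v}{a_v-a'_v}\to1$ in probability. By \eqref{eq:id}, the two remainders
\[
M(Z)-\rho M(Z_v)-\ip{a_v}{g_v}/\sqrt K,\qquad S(Z)-\rho S(Z_v)-\ip{a_v+a'_v}{g_v}/\sqrt K
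\]
are at least $-1/K$. Their means are $(1-\rho)EM(Z)$ and $(1-\rho)ES(Z)$, so their $L^1$ norms are $O(u/K)$. Consequently
\[
\gamma(Z)=\gamma_v+r_v,\qquad \gamma_v=\rho\gamma(Z_v)+\theta_N\ip{a_v-a'_v}{g_v},\qquad E|r_v|\le C\theta_N^2 .
\]

Let $\phi=\tanh$. H\"older's inequality gives
\[
\sqrt K\,E\big|M_v\ip{a_v}{g_v}\{\phi(\gamma(Z))-\phi(\gamma_v)\}\big|\le C\sqrt K\,u\,(E|r_v|)^{3/4}\le Cu^2\theta_N^{1/2}=o(u^2).
\]
Gaussian integration by parts in $g_v$ gives
\[
\sqrt{K-1}\,E\{M_v\ip{a_v}{g_v}\phi(\gamma_v)\}=\rho u\,E\{M_v\ip{a_v}{a_v-a_v'}\phi'(\gamma_v)\}=u^2\{E\phi'(\mathsf E)+o(1)\}.
\]
Since $\phi(0)=0$, we have $E\phi'(\mathsf E)=E\phi(\mathsf E)$. Therefore
\[
u^{-2}E\{\cG\,\phi(\gamma(Z))\}\to2E\phi'(\mathsf E)-E\phi(\mathsf E)=E\phi(\mathsf E).
\]
It follows that $u^{-2}\{M(Z)^2+2M(Z)-\cG\}\phi(\gamma(Z))$ has mean tending to zero. This variable is nonnegative by \eqref{eq:upper}, and $\phi(\mathsf E)>0$ almost surely. Hence $\cG/u^2\to1$ in probability.
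\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Rescale so that $\max_j\|\Gamma_j\|=1$ in operator norm. Put $\lambda=\log\log n$ and $D=e^{\lambda^2}$. Call a quantity \emph{negligible} if it is $O(D^{-c_0})$. This property survives multiplication by powers of $K$ and $\log n$. Call an event \emph{very likely} if it fails with probability $O(e^{-c_0\lambda})$, uniformly in $v$. Since $\log K=o(\lambda)$, such an event holds in all folds at once with probability tending to one.

Fix a fold $v$, with training indices $T$ and held-out indices $T^c$, and write $\hat f_k=\hat f_{k,v}$. Subscripts $T$ and $T^c$ restrict norms and inner products to these indices.

\medskip\noindent\emph{Step 1: basic bounds.}
For an interval $I$, let $s(I)=\|\sum_{i\in I\cap T}\xi_i\|^2/|I\cap T|$, with $0/0=0$. Consider the intervals with one given endpoint and with $|I\cap T|$ in one dyadic range. Doob's maximal inequality gives, over this family,
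\begin{equation}\label{eq:doob}
\Pr\{\max s(I)>C(1+t)\}\le e^{-t}.
\end{equation}
The same holds for $T^c$ and for Gaussian errors. By a union bound, very likely $s(I)\le C\log n$ for all $I$, and likewise for $T^c$. We use this bound freely below.

For a step function $g$, its change points and those of $f$ cut $\{1,\ldots,n\}$ into \emph{pieces}. Let $Q(g)$ be the sum of $s(I)$ over the pieces. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:gain}
\mathrm{gain}(g):=\|\xi\|_T^2-\|y-g\|_T^2\le2Q(g)^{1/2}\|g-f\|_T-\|g-f\|_T^2\le Q(g).
\end{equation}
For $k\ge J$ the gain of $\hat f_k$ is nonnegative, so $\|\hat f_k-f\|_T^2\le4Q(\hat f_k)$. Also, if $g$ has no change within distance $r$ of a true change point, where $4\le r\le L$, then $\|g-f\|_T^2\ge c_0r$.

\medskip\noindent\emph{Step 2: the search for one spurious split.}
Call $x$ \emph{far} if it is at distance at least $D$ from each of $\tau_0,\ldots,\tau_{J+1}$. Let $x$ be far and lie in true segment $j$. Let $\chi_x$ be the scalar function, supported on that segment, with a single step at $x$, zero sum over $T$ and unit norm over $T$. Take it to be positive on the shorter side.

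We define a unit vector $\psi_x$ supported on the complete rows of the segment. If $x$ is within $n/D$ of an end, number these rows from that end, and let $t_x$ of them lie between the end and $x$. Then $\psi_x$ is the normalized indicator of the rows numbered in $(t_x/D,t_x]$. Otherwise we call $x$ central, and $\psi_x$ is the zero-sum unit vector with a single step at the row of $x$, with the same signs as $\chi_x$.

In either case, $\chi_x(i)-(K-1)^{-1/2}\psi_x(\text{row of }i)$ has boundedly many steps and squared Euclidean norm $O(K/D)$. Indeed, incomplete rows contribute $O(K/D)$. For noncentral $x$, the longer side and the discarded rows each contribute $O(1/D)$. Both $\max|\chi_x|$ and $\max|\psi_x|$ are negligible.

Apply (F3) separately and independently to each fold within each true segment. Let $g_v$ collect the standardized Gaussian partners of the errors held out by fold $v$, indexed by the complete rows of the segments. Put $P_xz=\Gamma_j^{1/2}\sum_t\psi_x(t)z_t$. By Step 1 and (F3), very likely the identities
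\begin{equation}\label{eq:approx}
\sum_{i\in T}\chi_x(i)\xi_i=P_xZ_v,\qquad \sum_{i\in T^c}\chi_x(i)\xi_i=(K-1)^{-1/2}P_xg_v
\end{equation}
hold up to negligible errors, uniformly over far $x$. Let $\cA=\{P_x^{\top}e:x\text{ far},\ \|e\|=1\}$, so that $M(z)=\max_x\|P_xz\|$.

We verify Assumption~\ref{ass:search}. At each end of each segment, group the noncentral $x$ according to the range $(D^i,D^{i+1}]$ containing $t_x$. The vectors of one group are supported on the rows numbered in $(D^{i-1},D^{i+1}]$. Thus groups at the same end whose indices differ by at least two are orthogonal, as are groups at different ends. Each group, and the set of central points, involves $O(\lambda^2)$ dyadic ranges of partial sums starting from an end. By \eqref{eq:doob}, each has width $O\{(\log\lambda)^{1/2}\}$.

Take as cells the nonempty groups in the segments with $\|\Gamma_j\|=1$, listed in order within each end. Then $N\asymp\log n/\lambda^2$ and $u^2\sim2\lambda$. Put all other vectors in $\cC_0$. By (F2), $\limsup w(\cC_0)/u<1$, so the assumption holds. Since $\cA$ contains at least $N/2$ orthonormal vectors, very likely
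\begin{equation}\label{eq:big}
M(Z_v)^2\ge1.1\lambda .
\end{equation}

\medskip\noindent\emph{Step 3: the fits with $k=J$ and $k=J+1$.}
All statements in this step are very likely. By Step 1, $Q(\hat f_k)\le C\log n$, so each true change has a fitted change within $C\log n$. Call a nearest one \emph{matched}. At most one fitted change is unmatched. Hence every piece has an endpoint within $C\log n$ of one of $\tau_0,\ldots,\tau_{J+1}$. This leaves $O(\log^2n)$ families in \eqref{eq:doob}, so $Q(\hat f_k)\le C\lambda$. The matched changes are therefore within $C\lambda$ of the true ones.

Suppose that $\hat f_k$ has no far change. Then every piece has an endpoint in a fixed set of size $O(\lambda)$, and has length at most $2D$ or at least $L/2$. This leaves $O(\lambda^3)$ families. Taking $t$ to be a small multiple of $\lambda$ in \eqref{eq:doob} gives $\mathrm{gain}(\hat f_k)\le Q(\hat f_k)\le\lambda/2$. But by \eqref{eq:approx} and \eqref{eq:big}, the true partition with the best far split added has gain at least $\lambda$. So $\hat f_{J+1}$ has a far change $\hat x$.

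We next show that the two fits share their matched changes. For $t=(t_1,\ldots,t_J)$ with $|t_j-\tau_j|\le C\lambda$, let $f^t$ have the levels of $f$ and the change points $t$. The partition given by $t$ and a far $x$ has training sum of squares
\[
\|y-f^t\|_T^2-\sum_I\Big\|\sum_{i\in I\cap T}(y_i-f^t_i)\Big\|^2\Big/|I\cap T| ,
\]
where $I$ runs over its segments. These have length at least $D/2$, and $f^t$ differs from $f$ at $O(\lambda)$ indices. Replacing $t$ by $\tau$ in the second term therefore has a negligible effect. Up to a negligible error, the expression equals
\[
\|y-f^t\|_T^2-Q(f)-\Big\|\sum_{i\in T}\chi_x(i)\xi_i\Big\|^2 .
\]
Without $x$, the same holds with the last term omitted. So both fits minimize $\|y-f^t\|_T^2$ up to a negligible error. Also, by \eqref{eq:approx}, $M(Z_v)-\|P_{\hat x}Z_v\|$ is negligible.

If $t$ and $t'$ partition $T$ differently, then $\|y-f^t\|_T^2-\|y-f^{t'}\|_T^2$ is affine in the errors, and some $\xi_i$ has coefficient $\pm2\Delta_j$. A subgaussian law with a bounded density gives probability at most $C\epsilon^{1/2}$ to any slab of width $\epsilon$. As there are only $\lambda^{O(1)}$ pairs $(t,t')$, no such near tie occurs. By the tie-breaking rule, the two fits have the same matched changes.

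Thus $\hat f_{J+1}-\hat f_J=\tilde\chi\,U$, where $\tilde\chi$ is defined like $\chi_{\hat x}$ but on the fitted segment, and $U=\sum_{i\in T}\tilde\chi(i)y_i$. The validation error of the fold falls by
\[
2\Big\langle U,\sum_{i\in T^c}\tilde\chi(i)\{y_i-\hat f_J(i)\}\Big\rangle-\|U\|^2\|\tilde\chi\|_{T^c}^2 .
\]
Every interval has $|I\cap T^c|=|I\cap T|/(K-1)+O(1)$. Hence $\sum_{i\in T^c}\tilde\chi(i)$ and $\|\tilde\chi\|^2_{T^c}-1/(K-1)$ are negligible, as is the Euclidean norm of $\tilde\chi-\chi_{\hat x}$. On the fitted segment, $\hat f_J$ is a bounded constant and $f$ is constant except at $O(\lambda)$ indices. By \eqref{eq:approx}, the fall equals, up to a negligible error,
\[
2(K-1)^{-1/2}\ip{P_{\hat x}Z_v}{P_{\hat x}g_v}-(K-1)^{-1}\|P_{\hat x}Z_v\|^2 .
\]
Let $a_v=P_{\hat x}^\top P_{\hat x}Z_v/\|P_{\hat x}Z_v\|$. If this is undefined or is not within $1/K$ of the maximum, use an exact maximizer instead. The pair $(a_v,Z_v)$ depends only on the other folds, so it is independent of $g_v$. Summing over the folds gives
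\begin{equation}\label{eq:reduce}
CV(J)-CV(J+1)=K\cG/(K-1)+o_P(1).
\end{equation}

\medskip\noindent\emph{Step 4: all other $k$.}
Put $V(k)=\|y-\hat f_k\|_{T^c}^2-\|\xi\|_{T^c}^2$. We show that very likely $V(k)>V(J)$ for all $k\notin\{J,J+1\}$. By Step 3, $\|\hat f_J-f\|_{T^c}^2\le C\lambda$, so Step 1 gives $V(J)\le C(\lambda\log n)^{1/2}$.

If $k<J$, some true change has no fitted change within $L/3$. Then $\|\hat f_k-f\|^2_{T^c}\ge c_0n/K$, and Step 1 gives $V(k)\ge c_0n/K$.

Now let $k\ge J+2$. In a segment with $\|\Gamma_j\|=1$, choose $n^{1-o(1)}$ intervals of length $\lceil D\rceil$, separated from each other and from the ends by at least $D$. For the Gaussian partners, each interval independently has $s(I)\ge(\log n)/4$ with probability at least $n^{-1/8-o(1)}$. By (F3), very likely at least $n^{3/4}$ of them have $s(I)\ge(\log n)/5$ for the actual errors. Adding to $f$ the training mean of the errors on one such interval costs two changes and gains $s(I)$. Hence $\mathrm{gain}(\hat f_k)\ge c_0\min(k,n^{3/4})\log n$. Since $Q(\hat f_k)\le Ck\log n$ and $k\le n$, inequality \eqref{eq:gain} yields
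\[
\|\hat f_k-f\|_T^2\ge c_0k^{1/2}\log n .
\]

A piece of length at least $K$ has $|I\cap T|\le2K|I\cap T^c|$. A shorter piece has a true change as an endpoint, so there are at most $2J$ of these. The fitted segment containing such a piece has a held-out index, and the fitting error on the piece differs from the error at that index by at most $C$. Thus $\|\hat f_k-f\|_T^2\le CK(\|\hat f_k-f\|_{T^c}^2+1)$, and
\[
\|\hat f_k-f\|_{T^c}^2\ge c_0k^{1/2}(\log n)/K .
\]
Given the training data, $\ip\xi{\hat f_k-f}_{T^c}$ is subgaussian with parameter $C\|\hat f_k-f\|_{T^c}$. Outside an event of conditional probability at most $\sum_{k\ge2}\exp\{-c_0k^{1/2}(\log n)/K\}$, we get
\[
V(k)\ge\tfrac12\|\hat f_k-f\|^2_{T^c}\ge c_0(\log n)/K>V(J)\qquad\text{for all }k\ge J+2 .
\]

Therefore $\hat J_{\rm LS}\in\{J,J+1\}$ with probability tending to one. The limits follow from \eqref{eq:reduce} and Theorem~\ref{thm:search}, because $1-2R_c$ has no atom at zero. The last claim of the theorem follows by passing to subsequences.
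\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scan}]
(i) Constants here depend only on $\kappa$. The bound is trivial unless $\ell$ is large and $K\le\ell$, which we assume. Rescale so that $\sigma^2=h$. The noise parts $\zeta,\zeta',\zeta''$ of $G_v,G_v',G_v''$ then have covariances between $c_0I$ and $CI$, with $\zeta'$ and $\zeta''$ independent. The covariance of $\tilde G_v$ is at most $2KI$.

Say that a window contains $\tau_j$ if it contains both $\tau_j$ and $\tau_j+1$, and call it null if it contains no change. Windows containing the same change meet, and windows containing different changes are disjoint. On a null window all four contrasts have mean zero. On a window containing $\tau_j$, their means are multiples of $\Delta_j$, with factors within $C/H$ of $\alpha=1-|x-\tau_j|/h$. Each change has a window with $\alpha\ge3/4$.

There are at most $2e^\ell$ windows. By Gaussian tail bounds, with probability at least $1-e^{-\ell}$ every window of a given fold satisfies
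\[
\|\zeta\|^2\le C(d+\ell),\qquad |\ip{\zeta'}{\zeta''}|\le C\{\ell(d+\ell)\}^{1/2},
\]
and, if it contains $\tau_j$, the inner products of $\zeta,\zeta',\zeta''$ with $\Delta_j$ are at most $C\ell^{1/2}\|\Delta_j\|$ in absolute value. For $C_\kappa$ large, null windows then have $e_v\le\delta^2/100$. On a window containing $\tau_j$, both $e_v$ and $\ip{G_v}{E\tilde G_v}$ are within $\|\Delta_j\|^2/100$ of $\alpha^2\|\Delta_j\|^2$.

It follows that the first $J$ selected windows contain one change each, and that all later ones are null. The window selected for $\tau_j$ has $e_v\ge\|\Delta_j\|^2/2$, so $\ip{G_v}{E\tilde G_v}\ge3e_v/4$. Hence
\begin{equation}\label{eq:true}
2\ip{\hat\Delta_v}{E\tilde G_v}-\|\hat\Delta_v\|^2\ge\tfrac12\|\hat\Delta_v\|^2,\qquad
\|\hat\Delta_v\|^2=\frac{e_v^2}{\|G_v\|^2}\ge\frac{c_0\|\Delta_j\|^4}{\|\Delta_j\|^2+d+\ell}\ge c_0\ell .
\end{equation}

Since $L\ge8h$, there are at least $c_0e^\ell$ disjoint windows that meet no window containing a change. Each has $e_v\ge c_0\{\ell(d+\ell)\}^{1/2}$ with probability at least $e^{-\ell/2}$. For the plain score this follows from $\Pr\{\chi^2_d\ge\max(d/2,\ell/4)\}\ge e^{-\ell/6}$. For the shrunken score, apply this bound to $\zeta'$, and then apply $1-\Phi(\ell^{1/2}/2)\ge e^{-\ell/6}$ to the projection of $\zeta''$ on $\zeta'$. Thus, with probability at least $1-e^{-\ell}$, the window of rank $J+1$ has at least this score, and so it too has $\|\hat\Delta_v\|^2\ge c_0\ell$. Let $\Omega_v$ be the intersection of the events used so far. It depends only on the training data of fold $v$, and $\Pr(\Omega_v^c)\le2e^{-\ell}$.

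Condition on training data in $\Omega_v$. For $k\ne J$, let $B_k$ be the sum of $\|\hat\Delta_v(x_{v,r})\|^2$ over $\min(k,J)<r\le\max(k,J)$. Then $B_k\ge c_0\ell$. By \eqref{eq:true}, the contribution of fold $v$ to $CV_{\rm scan}(k)-CV_{\rm scan}(J)$ is at least $B_k/2-S_k$, where $-S_k$ is its conditionally centered part.

The selected windows are disjoint. So, as $k$ moves away from $J$ in either direction, $S_k$ has independent Gaussian increments, with variances at most $8K$ times the increments of $B_k$. The exponential martingale inequality shows that, in each direction, $\sup_k(S_k-B_k/4)$ exceeds $t>0$ with probability at most $e^{-t/(16K)}$. Hence $\Xi_v=1_{\Omega_v}\sup_k(S_k-B_k/4)_+$ has mean at most $32K$. On $\bigcap_v\Omega_v$,
\[
CV_{\rm scan}(k)-CV_{\rm scan}(J)\ge c_0K\ell-\sum_v\Xi_v\qquad\text{for all }k\ne J .
\]
By Markov's inequality, the right side is positive with probability at least $1-CK/\ell$. This proves (i).

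(ii) Rescale so that the common covariance $\Gamma$ has operator norm one. Let $g_v$ be the standardized errors held out by fold $v$, indexed by rows. Let $\psi_x$ equal $\pm(2H)^{-1/2}$ on the rows in the right and left halves of the window, and put $P_xz=\Gamma^{1/2}\sum_t\psi_x(t)z_t$. Then
\[
G_v(x)=\{2/(H(K-1))\}^{1/2}P_xZ_v,\qquad \tilde G_v(x)=(2/H)^{1/2}P_xg_v .
\]
Thus $CV_{\rm scan}(0)-CV_{\rm scan}(1)$ is a positive multiple of $\cG$ for $\cA=\{P_x^\top e:x\text{ a center},\ \|e\|=1\}$. Cells formed from four consecutive centers have width at most $d^{1/2}+2=o(\ell^{1/2})$, and nonadjacent cells have disjoint supports. So Assumption~\ref{ass:search} holds with $N\asymp n/h$ and $\cC_0=\cC_1$, and Theorem~\ref{thm:search} gives the claim.
\end{proof}

\end{document}
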